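\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\real}{\mathbb{R}}
\newcommand{\domain}{\mathcal{Q}}
\newcommand{\DITSP}{\operatorname{DITSP}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\umax}{r_{\textup{ctr}}}
\newcommand{\vmax}{r_{\textup{vel}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{\LARGE\bf The worst-case exponent of the Traveling Salesperson Problem for a double integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time that a double integrator with bounded speed and acceleration needs to visit $n$ targets in the unit cube of $\real^d$, $d\ge2$, when it is free to leave the cube. First, we find an explicit rational number $\alpha_d$ such that every target set can be toured in time $O(n^{\alpha_d})$, while some sets need time $\Omega(n^{\alpha_d}/\log^2n)$. In the plane $\alpha_2=382/531$, which lies strictly between the exponent $2/3$ of uniformly random targets and the exponent $3/4$ of the previous worst-case upper bound. Next, we consider independent targets with an arbitrary distribution. We show that a single probability density attains the exponent $\alpha_d$ almost surely. If instead the distribution gives mass $O(D^s)$ to cubes of side $D$, with $d-1<s\le d$, then the time is almost surely $O(n^{2(d-1)/(s+d-1)})$. Finally, for targets that arrive as a Poisson process, we determine the heavy-load system time under the least favorable spatial distribution, up to logarithmic factors.
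\end{abstract}

\section{Introduction}
The Traveling Salesperson Problem (TSP) asks for the cheapest closed route through a finite set of targets. When the cost is Euclidean length, any $n$ targets in the unit cube of $\real^d$ can be toured at cost $O(n^{1-1/d})$, and uniformly random targets already require this order~\cite{BHH}. Random and worst-case instances therefore share one exponent. This paper concerns the corresponding question for a vehicle with inertia, a basic model of an aerial robot. The vehicle is a double integrator with bounded speed and acceleration, the cost is time, and the problem is called the DITSP.

The DITSP was introduced by Savla, Bullo and Frazzoli~\cite{SBF}. For uniformly random targets and $d=2,3$, they proved that the optimal time has order $n^{1-1/(2d-1)}$. For arbitrary targets they proved the upper bound $O(n^{1-1/(2d)})$ with the STOP-GO-STOP strategy, which halts at each target of a Euclidean tour. They also treated the Dynamic Traveling Repairperson Problem (DTRP) of~\cite{BvR} with uniformly distributed arrivals. The order of growth for random targets was later obtained for broad classes of vehicles in any dimension; see Adler and Karaman~\cite{AK} and the references in~\cite{AGK}. Adler, Gal and Karaman~\cite{AGK} studied nonuniform densities and adversarial targets. Their adversarial upper bound requires symmetric (driftless) dynamics, which excludes the double integrator. To our knowledge, the worst-case exponent of the DITSP has remained between $1-1/(2d-1)$ and $1-1/(2d)$.

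We make three contributions, for every $d\ge2$. First, we determine the worst-case exponent. It is $\alpha_d=1-1/(2\sigma_d)$, where $\sigma_d\in(d-\frac12,d)$ is a rational number given by a finite recursion. Both of the earlier bounds are thus improved by a power of $n$. Second, we remove the uniformity assumption from the stochastic DITSP. The best exponent valid for all distributions is again $\alpha_d$, even among distributions with a density. Under a bound on the mass of small cubes we prove an estimate that contains the orders $n^{2/3}$ and $n^{4/5}$ of~\cite{SBF} as special cases. Third, we find the corresponding exponent for the DTRP with arrival rate $\lambda\to\infty$. The table lists the exponents. The last two columns are proved here, with upper and lower bounds that match up to logarithmic factors.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Tour time, & Tour time, upper & Tour time, & DTRP system time,\\
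 & uniform targets & bound of \cite{SBF} & worst case & worst distribution\\
\hline\hline
$d=2$ & $2/3$ & $3/4$ & $382/531\approx0.7194$ & $382/149\approx2.564$\\
$d=3$ & $4/5$ & $5/6$ & $\approx0.8246$ & $\approx4.702$\\
any $d$ & $1-\frac1{2d-1}$ & $1-\frac1{2d}$ & $1-\frac1{2\sigma_d}$ & $2\sigma_d-1$\\
\hline
\end{tabular}
\end{center}

The upper bound comes from a self-improving estimate. If no fast pass collects many targets, then a bound on the number of targets in small cubes implies a second such bound, and the step can be repeated. The hard instances make these steps nearly tight. They consist of a fixed number of nested random patterns, whose points are replaced by tiny circles of targets. Several tools are borrowed. Our cells play the role of the beads of~\cite{SBF}, and joining points in such cells by bump functions is in the spirit of~\cite{ADHT}. The average over slopes is a discrete form of Kaufman's proof of the projection theorem~\cite{Kaufman}. A tree of cells is used for symmetric vehicles in~\cite{AGK}. Random nested sets with little mass in every tube appear in~\cite{SS,Orponen}.

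\section{Setup and worst-case DITSP}
Fix $d\ge2$, and let $m=d-1$ and $\domain=[0,1)^d$. A trajectory $p$ in $\real^d$ is \emph{admissible} if $\dot p$ is Lipschitz and
\[
\|\dot p(t)\|\le\vmax,\qquad \|\ddot p(t)\|\le\umax\quad\text{for almost every }t.
\]
For a finite set $P\subset\domain$, let $\DITSP(P)$ be the infimum of the durations of closed admissible trajectories through $P$. Our lower bounds also hold for open trajectories with any initial velocity. Our upper bounds use tours that start and end at rest at the origin.

A linear change of time shows that $\vmax$ and $\umax$ affect only constant factors, so we set both equal to $1$. Unless stated otherwise, implicit constants depend only on $d$. A STOP-GO-STOP move, that is, a straight move from rest to rest, covers a distance $D=O(1)$ in time $O(\sqrt D)$.

Let $s_0=d$ and $u_0=2d$, and define
\begin{equation}\label{eq:rec}
\theta_k=\frac{2m}{s_k+m},\qquad s_{k+1}=\frac12+\theta_ks_k,\qquad u_{k+1}=\theta_ku_k .
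\end{equation}

\begin{lemma}[The recursion]\label{lem:rec}
For all $k$ we have $m+\frac12<s_{k+1}<s_k\le d$ and $u_k\le2s_k$. There is a unique $h\ge1$ with $u_h>1>u_{h+1}$.
\end{lemma}
\begin{proof}
The map $s\mapsto\frac12+2ms/(s+m)$ is increasing. It sends $m$ to $m+\frac12$ and $d$ to $d-1/(4d-2)$. This proves the claim on $s_k$, and shows that $\theta_k$ is bounded away from $1$. Hence $u_k$ decreases to $0$. The identity $2s_{k+1}-u_{k+1}=1+\theta_k(2s_k-u_k)$ gives $u_k\le2s_k$. As $u_1>1$, it remains to exclude $u_k=1$ for $k\ge1$.

We have $s_k=b_k/a_k$, where $a_0=1$, $b_0=d$, and
\[
a_{k+1}=2(b_k+ma_k),\qquad b_{k+1}=(b_k+ma_k)+4mb_k .
\]
By induction $b_k+ma_k$ is odd, so no $a_k$ is divisible by $4$. Since $\theta_k=4ma_k/a_{k+1}$, we get $u_k=2d(4m)^k/a_k\ne1$.
\end{proof}

Let $\xi\in(0,1)$ satisfy $\xi u_h+(1-\xi)u_{h+1}=1$, and set
\begin{equation}\label{eq:alpha}
\sigma=\sigma_d=\xi s_h+(1-\xi)s_{h+1},\qquad \alpha=\alpha_d=1-\frac1{2\sigma}.
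\end{equation}
For $d=2$ the first five pairs $(s_k,u_k)$ are
\[
(2,4),\quad(\tfrac{11}6,\tfrac83),\quad(\tfrac{61}{34},\tfrac{32}{17}),\quad(\tfrac{339}{190},\tfrac{128}{95}),\quad(\tfrac{1885}{1058},\tfrac{512}{529}).
\]
Thus $h=3$, $\sigma_2=531/298$ and $\alpha_2=382/531$.

\begin{theorem}[Worst-case DITSP]\label{thm:main}
For each $d\ge2$ there are $c,C>0$ such that, for all $n\ge2$,
\[
c\,\frac{n^{\alpha_d}}{\log^2n}\;\le\;\sup_{P\subset\domain,\ |P|=n}\DITSP(P)\;\le\;C\,n^{\alpha_d}.
\]
\end{theorem}

The two inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Both proofs involve a service rate $R$, a length $\delta$, and the number $K=R\sqrt\delta$. A stop in a cube of side $\delta$ keeps pace with the rate $R$ if it serves $K$ targets. Put $\Phi_k(r)=(R^2r)^{s_k}K^{-u_k}$. By~\eqref{eq:rec},
\begin{equation}\label{eq:Phi}
\Phi_0(r)=(r/\delta)^d,\qquad \Phi_{k+1}(r)=R\sqrt r\;\Phi_k(r)^{\theta_k}.
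\end{equation}

\subsection{Lower bound}
\subsubsection{The hard instances}
Let $K=2^{q\nu}$, where $\nu$ is a large integer and $q$ is fixed below, and let $\Lambda=\log K$. Define
\[
A_0=K^{2d},\quad N_0=A_0^{2d-1},\quad L_k=N_k^{1/m},\quad A_{k+1}=A_k\sqrt{L_k},\quad N_{k+1}=A_{k+1}N_k^2,
\]
and then
\[
R=A_h,\quad \delta=\frac{K^2}{R^2},\quad r_k=\frac{A_k^2}{R^2},\quad w_k=\frac{r_k}{L_k},\quad M_k=\frac{N_{k+1}}{N_k},\quad f_k=\frac{M_k}{L_k^d}.
\]
All of these are fixed rational powers of $K$. We choose the positive integer $q$ so that $M_k^{1/d}$ is an integer for each $k<h$. The definitions give $r_h=1$, $A_k=R\sqrt{r_k}$, $N_0=(r_0/\delta)^d$, and
\begin{equation}\label{eq:rel}
r_{k+1}=L_kr_k,\qquad w_{k+1}=w_kA_{k+1}^{-1/m},\qquad f_k=A_k/\sqrt{L_k}.
\end{equation}

\begin{lemma}[Size of the instance]\label{lem:size}
We have $KN_h=R^{2\sigma}$ and $f_k=L_k^{s_{k+1}-d}$.
\end{lemma}
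\begin{proof}
We claim that $N_k=\Phi_k(r_k)=\Phi_{k+1}(r_k)$. For $k=0$ this follows from~\eqref{eq:Phi}, since $A_0N_0^{\theta_0}=N_0$. If it holds for $k$ and $i\in\{k,k+1\}$, then $\Phi_i(r_{k+1})=L_k^{s_i}N_k=L_k^{s_i+m}$. Hence $\Phi_{i+1}(r_{k+1})=A_{k+1}L_k^{2m}=N_{k+1}$, which proves the claim. It follows that $M_k=L_k^{s_{k+1}}$. Also $N_h=R^{2s_h}K^{-u_h}=R^{2s_{h+1}}K^{-u_{h+1}}$, and the geometric mean of these expressions with weights $\xi$ and $1-\xi$ is $R^{2\sigma}/K$.
\end{proof}

For $w\le\ell$, an \emph{$(\ell,w)$-tube} is the set of points within distance $w$ of a segment of length at most $\ell$. Its volume is $O(\ell w^m)$. Any $(O(\ell),O(w))$-tube can be covered by $O(1)$ such tubes, a fact we use without further comment.

We also use a standard tail bound. If $Y$ is a sum of independent indicators and $\E Y\le\zeta$, then $\Pr[Y\ge i]\le(e\zeta/i)^i$ for integers $i\ge1$. By the union bound, for any family of $K^{O(1)}$ such sums, with probability $1-O(K^{-2})$ they all satisfy
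\begin{equation}\label{eq:tail}
Y=O(\zeta+\log K),\quad\text{and}\quad Y=O(1)\ \text{ if }\zeta=O(K^{-c})\text{ for a fixed }c>0 .
\end{equation}

We now build patterns $S_k\subset[0,r_k)^d$ with $|S_k|=N_k$, for $0\le k\le h$. Divide $[0,r_0)^d$ into $N_0$ cubes of side $\delta$. To form $S_0$, choose one point in each of them, within the concentric cube of side $\delta/2$. Given $S_k$, divide $[0,r_{k+1})^d$ into $M_k$ equal cubes. Their side is $r_kf_k^{-1/d}$, which exceeds $2r_k$ for large $\nu$ by Lemma~\ref{lem:size}. In each of them choose one point, within the cube of half the side at its lower corner. Call the chosen set $Z_k$, and put $S_{k+1}=Z_k+S_k$. The cubes $z+[0,r_k)^d$, $z\in Z_k$, are disjoint and lie in $[0,r_{k+1})^d$.

\begin{lemma}[Points in tubes]\label{lem:tubes}
For large $\nu$ the choices can be made so that:
\begin{enumerate}
\item every $(A_0/R^2,1/R^2)$-tube contains $O(\Lambda)$ points of $S_0$;
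\item for $k\le h$, every $(r_k,w_k)$-tube contains $O(\Lambda)$ points of $S_k$, and every $(r_k,w_{k+1})$-tube contains $O(1)$ points of $S_k$;
\item for $k<h$ and $1\le y\le L_k$, every $(yr_k,r_k)$-tube contains $O(\Lambda+f_ky)$ points of $Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
At each level choose the points independently and uniformly, with the earlier levels fixed. We may restrict $y$ to powers of two. After rounding endpoints to a fine grid and doubling the dimensions, only $K^{O(1)}$ tubes need to be considered, so~\eqref{eq:tail} applies.

The expected number of points of $S_k$ per unit volume is at most $2^dN_k/r_k^d$. For $Z_k$ it is at most $2^dM_k/r_{k+1}^d=2^df_k/r_k^d$. The expected count is therefore $O(A_0/K^{2d})=O(1)$ in (i) and $O(f_ky)$ in (iii). For the two kinds of tubes in (ii) it is $O(1)$ and $O(1/A_{k+1})$, by~\eqref{eq:rel}. This proves (i), (iii), and the case $k=0$ of (ii).

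For $k\ge1$, let $Y$ count the points $z\in Z_{k-1}$ such that $z+S_{k-1}$ meets a given tube from (ii). It is a sum of independent indicators, and its mean is at most the expected count above. Thus $Y=O(\Lambda)$ for the first kind of tube and $Y=O(1)$ for the second. Both kinds have width $O(w_k)$. By the second part of (ii) at level $k-1$, each translate of $S_{k-1}$ contributes $O(1)$ points. This completes the induction, which has a bounded number of steps.
\end{proof}

We call the points of $S_h$ \emph{sites}. For each $k$, the set $S_h$ is a union of translates of $S_k$, and we call the corresponding translates of $[0,r_k)^d$ the \emph{$k$-blocks}. They are disjoint, so a set of diameter $O(r_k)$ meets $O(1)$ of them. Distinct sites are at least $\delta/2$ apart.

Let $\eta=\min\{w_h,R^{-2}\}\le\delta/K^2$. Around each site draw a circle of radius $\eta$, and place $K$ distinct targets on it. The circle lies in every block that contains the site. The resulting target set $P_\nu\subset\domain$ has $n_\nu=KN_h=R^{2\sigma}$ points.

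\subsubsection{Targets on a short arc}
An \emph{arc of speed $v$} is an admissible trajectory with initial speed $v$ and duration at most $v/2$. Its velocity stays within $v/2$ of the initial velocity. Hence its speed is at most $3v/2$, and $\|p(t)-p(t')\|\ge v|t-t'|/2$. In particular, the times at which it is in a given cube of side $r$ lie in an interval of length $O(r/v)$. Moreover, a piece of an admissible trajectory of duration $\tau$ stays within $\tau^2/2$ of its initial tangent segment.

\begin{lemma}[Targets on an arc]\label{lem:arc}
If $\sqrt\delta\le v\le1$, an arc of speed $v$ visits $O(Rv\Lambda^2)$ targets of $P_\nu$.
\end{lemma}
\begin{proof}
Suppose that the arc visits three targets of one circle, at times $t_1<t_2<t_3$. Its mean velocities on $[t_1,t_2]$ and $[t_2,t_3]$ have norm at least $v/2$ and differ by at most $t_3-t_1$. The sine of the angle between them is thus at most $2(t_3-t_1)/v$. The chord from the first target to the third has length at least $v(t_3-t_1)/2$. The law of sines gives $2\eta\ge v^2/4\ge\delta/4$, which is false for large $K$.

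It therefore suffices to count the sites that are \emph{hit}, meaning that one of their targets is visited. All tubes below have width at least $\eta$. If a piece of the arc lies in a tube, the sites it hits lie in the tube of twice the width.

If $v^2\le r_0$, cut the arc into $\lceil Rv\rceil=O(Rv)$ pieces of duration at most $1/R$. Each has length $O(A_0/R^2)$ and meets $O(1)$ $0$-blocks. By Lemma~\ref{lem:tubes}(i) it hits $O(\Lambda)$ sites, and we are done.

Otherwise $r_k\le v^2\le r_{k+1}$ for some $k<h$. Put $y=v/\sqrt{r_k}\in[1,\sqrt{L_k}]$. We use the following observation, valid for $i<h$ and $1\le y'\le L_i$.
\begin{quote}
$(*)$ A piece of duration $O(\sqrt{r_i})$ and length $O(y'r_i)$ meets $O(\Lambda+f_iy')$ $i$-blocks.
\end{quote}
Indeed, the piece meets $O(1)$ $(i+1)$-blocks, and the corners of the $i$-blocks that it meets lie in an $(O(y'r_i),O(r_i))$-tube. So Lemma~\ref{lem:tubes}(iii) applies.

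Cut the arc into $\lceil y\rceil$ pieces of equal duration. By $(*)$ it meets
\begin{equation}\label{eq:blocks}
O(y\Lambda+f_ky^2)
\end{equation}
$k$-blocks. Fix one of them. The part of the arc between its first and last visits to this block has duration $O(r_k/v)=O(\sqrt{r_k}/y)$ and length $O(r_k)$. We bound the number $H$ of sites hit in this block in two ways, each time cutting this part into pieces of equal duration.

First, use $\lceil\sqrt{L_k}/y\rceil$ pieces. Each has duration $O(\sqrt{w_k})$ and so lies in an $(O(r_k),O(w_k))$-tube. Lemma~\ref{lem:tubes}(ii) gives $H=O(\Lambda\sqrt{L_k}/y)$.

Second, we show that $H=O(\Lambda A_k)$. If $k=0$, use $A_0$ pieces. Each has duration $O(1/R)$ and length $O(A_0/R^2)$, so Lemma~\ref{lem:tubes}(i) gives the claim. If $k\ge1$, use $\lceil\sqrt{L_{k-1}}\rceil$ pieces. Each satisfies $(*)$ with $i=k-1$ and $y'=\sqrt{L_{k-1}}$. By~\eqref{eq:rel}, the number of $(k-1)$-blocks that they meet is
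\[
O\big(\sqrt{L_{k-1}}\,(\Lambda+A_{k-1})\big)=O(A_k).
\]
The visits to any one of these lie in a time interval of length $O(r_{k-1}/\sqrt{r_k})=O(\sqrt{w_{k-1}})$. By Lemma~\ref{lem:tubes}(ii), $O(\Lambda)$ sites are hit there. This proves the claim.

Multiply the first term of~\eqref{eq:blocks} by the second bound on $H$, and the second term by the first bound. The number of sites hit is
\[
O\big(y\Lambda^2A_k+y\Lambda f_k\sqrt{L_k}\big)=O(yA_k\Lambda^2)=O(Rv\Lambda^2).
\]
\end{proof}

\begin{theorem}[Lower bound on the tour time]\label{thm:lower}
For large $\nu$, every admissible trajectory that visits at least half of $P_\nu$ has duration $\Omega(n_\nu^\alpha/\log^2n_\nu)$.
\end{theorem}
\begin{proof}
Let $T$ be the duration and $n=n_\nu$, so that $n/R=n^\alpha$. Fix one visit to each visited target, and call it slow if the speed is then below $\sqrt\delta$.

Suppose that at least $n/4$ visits are slow. They involve at least $N_h/4$ sites. Targets of different sites are at least $\delta/4$ apart, so the time $t$ between slow visits at different sites satisfies $\sqrt\delta\,t+t^2/2\ge\delta/4$. Hence $t\ge\sqrt\delta/5$, and $T=\Omega(N_h\sqrt\delta)=\Omega(n/R)$.

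Otherwise at least $n/4$ visits are not slow. Take the earliest of these that is not yet covered. If its time is $t$ and its speed is $v$, cover the interval $[t,t+v/2]$, and repeat. The intervals are disjoint and have total length at most $T+\frac12$. Lemma~\ref{lem:arc} gives $n/4=O(R\Lambda^2(T+1))$. Since $\Lambda=\Theta(\log n)$, the result follows.
\end{proof}

The sizes $n_\nu$ form a geometric progression, and adding targets cannot shorten a tour. This proves the lower bound in Theorem~\ref{thm:main} for all $n$.

\subsection{Constructive upper bound}
\subsubsection{Rows and cells}
A \emph{dyadic cube of level $j$} is one of the $2^{jd}$ half-open cubes of side $2^{-j}$ that partition $\domain$. Let $Q$ be a dyadic cube of side $r$. Use coordinates $x=(x_1,x')\in\real\times\real^m$ based at its lower corner. For an integer $L\ge1$, put $\ell=r/L$ and $w=r/L^2$. Each \emph{slope} $a\in\{0,\frac1L,\dots,\frac{L-1}L\}^m$ partitions $Q$ into $(2L^2)^m$ \emph{rows}, some of them empty:
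\[
\{x\in Q:\ x'-ax_1\in w(z+[0,1)^m)\},\qquad z\in\{-L^2,\dots,L^2-1\}^m .
\]
The conditions $i\ell\le x_1<(i+1)\ell$ divide each row into $L$ \emph{cells}, called even or odd according to $i$.

\begin{lemma}[Flying a row]\label{lem:row}
Choose at most one point in each even cell of a row, or at most one in each odd cell. These points can be visited in time $O(\sqrt r)$, starting and ending at rest at the corner of $Q$.
\end{lemma}
\begin{proof}
Write the points as $(t_i,y_i)$. The $t_i$ are at least $\ell$ apart. Fix a $C^2$ function $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and let
\[
g(t)=at+wz+\sum_i(y_i-at_i-wz)\,\varphi\Big(\frac{t-t_i}\ell\Big).
\]
The graph of $g$ contains the points. The summands have disjoint supports and coefficients of size $O(w)$. So on $[0,r]$ we have $\|g\|=O(r)$, $\|g'\|=O(1)$ and $\|g''\|=O(w/\ell^2)=O(1/r)$.

Follow the graph with $x_1(\tau)=r\chi(\tau/\sqrt r)$ for $0\le\tau\le\sqrt r$, where $\chi(t)=3t^2-2t^3$. This motion starts and ends at rest, with speed $O(\sqrt r)$ and acceleration $O(1)$. Slowing it by a constant factor makes it admissible. Two STOP-GO-STOP moves join its ends to the corner.
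\end{proof}

In the rest of this subsection and in Section~\ref{sec:frostman}, distances between targets are taken in the maximum norm.

\begin{lemma}[Sharing a cell]\label{lem:share}
Fix $L$ and choose the slope uniformly at random.
\begin{enumerate}
\item Two points of $Q$ at distance $D>0$ share a cell with probability at most $(6w/D)^m$. The probability is zero if $D\ge2\ell$.
\item Let $s>m$, and let $D_0\le r$ be a power of two. Suppose that every dyadic subcube of $Q$ of side $D\ge D_0$ contains at most $B(D/r)^s$ points of a set $S$. For $x\in Q$, the expected number of points of $S$ that lie in the cell of $x$, at distance at least $D_0$ from $x$, is $O(BL^{-(s+m)})$. The constant depends on $d$ and $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ and $y$ share a cell, then $\Delta=|x_1-y_1|<\ell$ and $\|x'-y'-a(x_1-y_1)\|_\infty<w$. Hence $D<\Delta+w<2\ell$. The bound in (i) is trivial for $D<2w$, so assume $D\ge2w$. Then $\Delta>D/2$. Each coordinate of $a$ is confined to an interval of length $2w/\Delta$. This interval contains at most $2\ell/\Delta+1\le3\ell/\Delta$ of the $L$ possible values, a fraction at most $6w/D$.

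For (ii), let $D$ range over the powers of two in $[D_0,\min\{r,2\ell\}]$. The points at distance in $[D,2D)$ from $x$ lie in $O(1)$ dyadic cubes of side $D$. By (i) they contribute $O(B(D/r)^s(w/D)^m)$. Since $s>m$, the sum is $O(B(\ell/r)^s(w/\ell)^m)$, as claimed.
\end{proof}

\subsubsection{Sets without rich rows}
From now on $R\ge1$ is a power of two. Consider a row of a dyadic cube of side $r$, with any slope and any $L\le R^2$. We call it \emph{rich} for a set $S$ if at least $R\sqrt r$ of its cells meet $S$. By Lemma~\ref{lem:row}, applied to the better parity, a rich row lets us visit points of $S$ at a cost $O(1/R)$ per point.

\begin{lemma}[Counting without rich rows]\label{lem:poor}
Let $\delta\in[R^{-2},1]$ be a power of two, and let $K=R\sqrt\delta$. Suppose that $S\subset\domain$ has at most one point in each dyadic cube of side $\delta$, and that no dyadic cube of larger side has a row that is rich for $S$. Then, for every $k\ge0$, each dyadic cube of side $r\ge\delta$ contains at most $C_k\Phi_k(r)$ points of $S$. Here $C_k$ depends only on $k$ and $d$.
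\end{lemma}
\begin{proof}
The case $k=0$ is immediate. Note also that $\Phi_k(r)\ge K^{2s_k-u_k}\ge1$, which settles the case $r=\delta$ for all $k$.

Assume the claim for $k$. Let $Q$ have side $r>\delta$ and contain $N$ points of $S$, and take
\[
L=\big\lceil\Phi_k(r)^{1/(s_k+m)}\big\rceil\le R^2 .
\]
Each point has at most $3^d$ points of $S$ at distance less than $\delta$, itself included. Apply Lemma~\ref{lem:share}(ii) with $s=s_k$, $D_0=\delta$ and $B=C_k\Phi_k(r)$. It shows that the cell of each point contains $O(1)$ points of $S$ on average. So for some slope the sum of the squared cell occupancies is $O(N)$. By the Cauchy--Schwarz inequality, $\Omega(N)$ cells are then occupied. There are $(2L^2)^m$ rows, each with fewer than $R\sqrt r$ occupied cells. Therefore, by~\eqref{eq:Phi},
\[
N=O(R\sqrt r\,L^{2m})=O\big(R\sqrt r\,\Phi_k(r)^{\theta_k}\big)=O(\Phi_{k+1}(r)).
\]
\end{proof}

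\subsubsection{The algorithm}
The vehicle must also pay for reaching the cubes that have rich rows. We let it enter only cubes with enough targets to cover this cost.

Let $J=2\log_2R$, and let $K_j=R2^{-j/2}$ for $0\le j\le J$. Define
\[
K_*=R^{2(s_h-s_{h+1})/(u_h-u_{h+1})},\qquad
\omega_j=\max\Big\{\frac{K_j}{K_*},\frac{K_*}{K_j}\Big\}^{\varepsilon},
\]
where $\varepsilon=\frac12\min\{u_h-1,\,1-u_{h+1}\}$. Lemma~\ref{lem:rec} gives $\varepsilon>0$, so $\sum_j1/\omega_j=O(1)$. The number $R^{2s_k}K_*^{1-u_k}$ is the same for $k=h$ and $k=h+1$. Taking the geometric mean with weights $\xi$ and $1-\xi$ shows that it equals $R^{2\sigma}$. Consequently
\begin{equation}\label{eq:cross}
\min_{k\in\{h,h+1\}}R^{2s_k}K_j^{1-u_k}
=R^{2\sigma}\min_{k\in\{h,h+1\}}(K_j/K_*)^{1-u_k}\le R^{2\sigma}\omega_j^{-2}.
\end{equation}

The algorithm works in phases. A dyadic cube of level $j\le J$ is \emph{light} if it contains at most $\omega_jK_j$ unvisited targets at the start of the phase. It is \emph{active} if neither it nor any of its ancestors is light. The active cubes form a tree. A \emph{phase at rate $R$} proceeds as follows.
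\begin{enumerate}
\item Traverse this tree depth first, with STOP-GO-STOP moves between the lower corners of the cubes.
\item At an active cube of level less than $J$, look for a row that is rich for the currently unvisited targets. Fly it as in Lemma~\ref{lem:row}, taking one target from each occupied cell of the better parity. Repeat until no rich row remains.
\item At an active cube of level $J$, visit each remaining target by a STOP-GO-STOP round trip from the corner.
\end{enumerate}

\begin{lemma}[One phase]\label{lem:phase}
A phase at rate $R$ that starts with $n$ targets takes time $O(n/R)$. It leaves at most $C_*R^{2\sigma}$ targets unvisited, where $C_*$ depends only on $d$.
\end{lemma}
\begin{proof}
There are at most $n/(\omega_jK_j)$ active cubes of level $j$. Entering and leaving one takes time $O(2^{-j/2})$. Step (i) therefore takes time $O(\sum_jn/(R\omega_j))=O(n/R)$. Steps (ii) and (iii) take time $O(1/R)$ per target served.

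The set of unvisited targets only shrinks. So at the end of the phase no active cube of level less than $J$ has a row that is rich for it. Each unvisited target lies in a light cube whose proper ancestors are all active. Form a set $V_j$ by taking one unvisited target from each such cube of level $j$ that contains one. Every dyadic cube of level less than $j$ that meets $V_j$ is active. Hence Lemma~\ref{lem:poor} applies to $V_j$ with $\delta=2^{-j}$. With $r=1$ it gives $|V_j|=O(R^{2s_k}K_j^{-u_k})$ for $k=h,h+1$. By~\eqref{eq:cross}, the number of unvisited targets is at most
\[
\sum_{j=0}^J\omega_jK_j|V_j|=O\Big(R^{2\sigma}\sum_{j=0}^J\omega_j^{-1}\Big)=O(R^{2\sigma}).
\]
\end{proof}

\begin{theorem}[Upper bound on the tour time]\label{thm:upper}
Any $n$ targets in $\domain$ can be visited in time $O(n^\alpha)$, starting and ending at rest at the origin.
\end{theorem}
\begin{proof}
If $n\ge2C_*$, let $R$ be the largest power of two with $C_*R^{2\sigma}\le n/2$. By Lemma~\ref{lem:phase}, one phase visits at least half of the targets in time $O(n/R)=O(n^\alpha)$. Repeat with the remaining targets, choosing $R$ anew. When fewer than $2C_*$ remain, use STOP-GO-STOP. The total time is $O(\sum_{i\ge0}(n/2^i)^\alpha)=O(n^\alpha)$.
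\end{proof}

\begin{remark}
The strategy is deterministic and, for fixed $d$, inspects a number of rows that is polynomial in $n$. The freedom to change speed is essential. A Dubins vehicle, whose speed is constant, needs time $\Theta(n)$ in the worst case; see~\cite{SBF}.
\end{remark}

\section{The stochastic DITSP}
Let $X_1,X_2,\dots$ be independent points with a common law $\mu$ on $\domain$, and write $T_n=\DITSP(\{X_1,\dots,X_n\})$. Theorem~\ref{thm:upper} gives $T_n=O(n^\alpha)$ for every outcome, with a constant independent of $\mu$. We show first that this exponent cannot be lowered, and then give a condition on $\mu$ under which it can.

\subsection{Lower bound}
\begin{theorem}[A least favorable density]\label{thm:density}
There is an absolutely continuous law $\mu^*$ on $\domain$ for which, almost surely, $T_n\ge n^\alpha/\log^4n$ for all large $n$. In particular, $\log T_n/\log n\to\alpha$ almost surely.
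\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} there are $c>0$ and $\nu_0$ with the following property. For $\nu\ge\nu_0$, no admissible trajectory of duration at most $\tau_\nu=cn_\nu^\alpha/\nu^2$ visits half of $P_\nu$.

Surround the points of $P_\nu$ by disjoint balls of equal radius inside $\domain$. If the radius is small enough, no such trajectory meets half of the balls. Otherwise, let the radius tend to zero, and extend the offending trajectories to duration $\tau_\nu$ at constant velocity. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to an admissible trajectory that visits half of $P_\nu$, a contradiction.

Let $\mu_\nu$ be uniform on the union of these balls. Put $\mu^*=\sum_{\nu\ge\nu_0}\pi_\nu\mu_\nu$, where the weights $\pi_\nu$ are proportional to $\nu^{-2}$ and sum to one. Let $n'_\nu=\lceil4n_\nu/\pi_\nu\rceil$. By a union bound over families of balls, the probability that $n'_\nu$ samples leave at least a quarter of the balls empty is at most
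\begin{equation}\label{eq:empty}
2^{n_\nu}(1-\pi_\nu/4)^{n'_\nu}\le(2/e)^{n_\nu}.
\end{equation}
By the Borel--Cantelli lemma, almost surely $T_{n'_\nu}\ge\tau_\nu$ for all large $\nu$. For $n'_\nu\le n<n'_{\nu+1}$ we have $n=\Theta(\nu^2n_\nu)$ and $\nu=\Theta(\log n)$. Thus $T_n\ge\tau_\nu=\Omega(n^\alpha(\log n)^{-2-2\alpha})$, and $2+2\alpha<4$.
\end{proof}

\subsection{Constructive upper bound}\label{sec:frostman}
\begin{theorem}[Distributions of dimension $s$]\label{thm:frostman}
Let $d-1<s\le d$, and suppose that $\mu(Q)\le C_\mu D^s$ for every dyadic cube $Q$, where $D$ is its side. Then, almost surely,
\[
T_n=O(n^\beta),\qquad \beta=\frac{2(d-1)}{s+d-1}.
\]
The constant depends only on $d$, $s$ and $C_\mu$.
\end{theorem}
\begin{proof}
In this proof constants may depend on $s$ and $C_\mu$, and $\Lambda=\log n$. Fix $\gamma$ with $1/s<\gamma<2/(s+m)$. Choose powers of two $D_0$ and $D_1$ with $nD_0^s=\Theta(\Lambda^4)$ and $D_1=\Theta(n^{-\gamma})$. Consider the condition
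\begin{quote}
$(I_B)$ Every dyadic cube of side $D\ge D_0$ contains at most $BD^s$ unvisited targets.
\end{quote}
Apply~\eqref{eq:tail} with $n$ in place of $K$. With probability $1-O(n^{-2})$, every dyadic cube of side $D_1$ contains $O(1)$ targets, and $(I_B)$ holds with $B=Cn$ for a constant $C\ge1$. Almost surely this is the case for all large $n$. Fix such a sample.

Suppose that $(I_B)$ holds with $n/\Lambda^2\le B\le Cn$, and let $L=\lceil B^{1/(s+m)}\rceil$. A \emph{random pass} chooses a slope, a row of $\domain$ and a parity, uniformly. It then serves one uniformly chosen unvisited target in each occupied cell of that parity. This takes time $O(1)$ by Lemma~\ref{lem:row}.

Fix an unvisited target $x$, and average the number of unvisited targets in its cell over the slope. Those at distance less than $D_1$ contribute $O(1)$. By Lemma~\ref{lem:share}, those at distance in $[D_1,D_0)$ contribute $O(\Lambda^4(L^2D_1)^{-m})=o(1)$, and the others contribute $O(1)$. By Jensen's inequality, a random pass serves $x$ with probability at least $cL^{-2m}$, for a constant $c>0$. This remains true as other targets are removed.

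We claim that $i=\lceil4L^{2m}/c\rceil$ random passes establish $(I_{B/2})$ with positive probability. Take a dyadic cube of side $D\ge D_0$, and put $y=BD^s/2$ and $b=DL+2$. One pass serves a number $X\le b$ of its targets. While more than $y$ remain, the inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives
\[
\E\big[e^{-X/b}\mid\text{previous passes}\big]\le\exp\Big(-\frac{cy}{2bL^{2m}}\Big).
\]
If more than $y$ remain after $i$ passes, then fewer than $y$ have been served. By Markov's inequality, this has probability at most $e^{y/b}e^{-2y/b}=e^{-y/b}$. If $DL\le1$, then $y/b\ge BD_0^s/6=\Omega(\Lambda^2)$. If $DL>1$, then $y/b\ge BL^{-s}/6=\Omega(L^m)$. A union bound over the $O(n)$ cubes proves the claim.

Thus $B$ can be halved in time $O(L^{2m})=O(B^\beta)$. We reach $B\in[n/\Lambda^2,2n/\Lambda^2)$ in total time $O(n^\beta)$. After $\lceil2\Lambda L^{2m}/c\rceil$ further random passes, the expected number of unvisited targets is at most $ne^{-2\Lambda}<1$. Some choice of these passes therefore completes the tour. They take time $O(n^\beta\Lambda^{1-2\beta})$, which is $O(n^\beta)$ because $\beta\ge2/3$.
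\end{proof}

\begin{remark}
For a bounded density, $s=d$ and $\beta=1-1/(2d-1)$. This recovers the order of growth known for uniform targets~\cite{SBF,AK}. Theorem~\ref{thm:density} shows that the mere existence of a density does not suffice for that order, unlike in the Euclidean TSP~\cite{BHH}.
\end{remark}

\section{The DTRP for a double integrator}
\subsection{Model and problem statement}
Targets now arrive according to a Poisson process of rate $\lambda$. Their locations have law $\mu$ and are independent of each other and of the arrival times. A policy steers the vehicle using the arrivals seen so far. Let $W_j$ be the time from the arrival of the $j$th target until its service. The \emph{system time} of the policy is $W=\limsup_{j\to\infty}\E W_j$. We consider the heavy-load limit $\lambda\to\infty$. For uniform $\mu$ and $d=2,3$, the optimal order is $\lambda^{2(d-1)}$~\cite{SBF}.

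\subsection{Lower and constructive upper bounds}
\begin{theorem}[System time under the worst distribution]
For the law $\mu^*$ of Theorem~\ref{thm:density}, every policy has
\[
W=\Omega\big(\lambda^{2\sigma-1}/(\log\lambda)^{8\sigma}\big).
\]
Conversely, there is a policy, which does not depend on $\mu$, with $W=O(\lambda^{2\sigma-1})$ for every $\mu$.
\end{theorem}
\begin{proof}
For the lower bound assume $W<\infty$, and use the notation of the proof of Theorem~\ref{thm:density}. Let $\nu$ be the largest index with $8n'_\nu/\lambda\le\tau_\nu$. Then $\lambda=\Theta(n_\nu^{1/(2\sigma)}\nu^4)$ and $\nu=\Theta(\log\lambda)$.

Consider $n'_\nu$ consecutive arrivals, late enough that each has $\E W_j\le W+1$. Put $t=16(W+1)n'_\nu/n_\nu$. By Markov's inequality, each of the following events has probability at least $3/4$:
\begin{enumerate}
\item these targets arrive within a period of length $4n'_\nu/\lambda$;
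\item fewer than $n_\nu/4$ of them wait longer than $t$.
\end{enumerate}
By~\eqref{eq:empty}, with probability tending to one they occupy more than three quarters of the balls of $\mu_\nu$. All three events thus hold for some outcome. In that outcome the vehicle meets half of the balls within time $\tau_\nu/2+t$. Hence $t\ge\tau_\nu/2$, and
\[
W+1=\Omega(n_\nu^\alpha\nu^{-4})=\Omega(\lambda^{2\sigma-1}\nu^{-8\sigma}).
\]

For the upper bound, let $Cn^\alpha$ be the bound of Theorem~\ref{thm:upper}, and take $n=\lceil(2C\lambda)^{2\sigma}\rceil$. Then $Cn^\alpha\le n/(2\lambda)$. Group the arrivals into consecutive batches of $n$, and serve completed batches in order. Allot exactly $n/(2\lambda)$ time units to each, idling at the origin if necessary.

The batches form a single-server queue with independent interarrival times of mean $n/\lambda$ and variance $n/\lambda^2$. Kingman's bound~\cite{Kingman} states that, in a $GI/G/1$ queue with interarrival time $U$, service time $V$ and $\E V<\E U$, the steady-state mean wait is at most $(\operatorname{Var}U+\operatorname{Var}V)/(2\E[U-V])$. Here this equals $1/\lambda$. Adding the times to fill and to serve a batch gives
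\[
W\le\frac n\lambda+\frac1\lambda+\frac n{2\lambda}=O(\lambda^{2\sigma-1}).
\]
\end{proof}

\section{Conclusions}
We have determined the worst-case exponent of the DITSP in every dimension $d\ge2$. The same exponent governs the stochastic DITSP under the least favorable distribution, and it fixes the corresponding exponent of the DTRP. Two questions remain open here. The bounds of Theorem~\ref{thm:main} differ by a factor $\log^2n$, which enters through the tube counts of Lemma~\ref{lem:tubes}, and we do not know the exact order. We have also not determined the best exponent under the hypothesis of Theorem~\ref{thm:frostman} when $s<d$.

\begin{thebibliography}{10}\small
\bibitem{BHH} J. Beardwood, J. H. Halton, and J. M. Hammersley, ``The shortest path through many points,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~55, pp.~299--327, 1959.
\bibitem{SBF} K. Savla, F. Bullo, and E. Frazzoli, ``Traveling salesperson problems for a double integrator,'' arXiv:cs/0609097, 2006. Journal version in \emph{IEEE Trans. Automatic Control}, vol.~54, 2009.
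\bibitem{BvR} D. J. Bertsimas and G. J. van Ryzin, ``A stochastic and dynamic vehicle routing problem in the Euclidean plane,'' \emph{Operations Research}, vol.~39, pp.~601--615, 1991.
\bibitem{AK} A. Adler and S. Karaman, ``The stochastic traveling salesman problem and orienteering for kinodynamic vehicles,'' in \emph{IEEE Int. Conf. on Robotics and Automation}, 2016.
\bibitem{AGK} A. Adler, O. Gal, and S. Karaman, ``Agility and target distribution in the dynamic stochastic traveling salesman problem,'' arXiv:2302.00243, 2023.
\bibitem{ADHT} E. Arias-Castro, D. L. Donoho, X. Huo, and C. A. Tovey, ``Connect the dots: how many random points can a regular curve pass through?'' \emph{Adv. Appl. Probab.}, vol.~37, pp.~571--603, 2005.
\bibitem{Kaufman} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, pp.~153--155, 1968.
\bibitem{SS} P. Shmerkin and V. Suomala, ``Sets which are not tube null and intersection properties of random measures,'' arXiv:1204.5883, 2012.
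\bibitem{Orponen} T. Orponen, ``On the tube-occupancy of sets in $\real^d$,'' arXiv:1311.7340, 2013.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue $GI/G/1$,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.
\end{thebibliography}

\end{document}
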